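# Exact Low Tubal Rank Tensor Recovery with One Gaussian Measurement beyond the Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor of size $n_1\times n_2\times n_3$ and tubal rank $r$ has $d\le r(n_1+n_2-r)n_3$ degrees of freedom. By [Lu *et al.*, 2018], Tensor Nuclear Norm (TNN) minimization recovers it from $3r(n_1+n_2-r)n_3+1$ Gaussian measurements. We prove that $d+1$ Gaussian measurements suffice for exact recovery in polynomial time. No method can succeed with fewer than $d$. The result holds when $r$ and $\log n_3$ are at most a small constant times $n_1+n_2$. It needs no assumption on the singular values and no knowledge of the rank. Our algorithm follows a curve of fixed points of a singular value shrinkage map. By the Kac–Rice formula, this curve leads to the underlying tensor and can be followed in polynomially many steps.

## 1 Introduction

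An underdetermined linear system can identify an object that depends on few parameters. One would like to know how many equations determine the object, and how many allow it to be computed efficiently. For an $n_1\times n_2$ matrix of rank $r$, the first question is settled: $r(n_1+n_2-r)+1$ generic measurements suffice for rank minimization [Eldar *et al.*, 2012; Riegler *et al.*, 2015]. That program is NP-hard in general. The nuclear norm gives a tractable one with three times as many Gaussian measurements [Chandrasekaran *et al.*, 2012]. For square matrices of small rank, it needs this factor [Amelunxen *et al.*, 2014].

Nonconvex methods have also been analyzed. A recent example is the Gauss–Newton guarantee of [Wu *et al.*, 2026], whose oversampling factor depends on the condition number. The work closest to ours is [Romanov and Gavish, 2018]. It inserts the optimal shrinker of [Gavish and Donoho, 2017] into approximate message passing [Donoho *et al.*, 2009], observes numerically an oversampling ratio near one, and conjectures that the dimension bound is asymptotically tight.

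For tensors under the t-product [Kilmer and Martin, 2011], Theorem 4 of [Lu *et al.*, 2018] shows that TNN minimization succeeds once

$$m\ge 3r(n_1+n_2-r)n_3+1. \tag{1}$$

Restricted isometry estimates of the same order appear in [Zhang *et al.*, 2019].

This work removes the factor 3 from (1) and keeps the additive term equal to 1. We first give a path following algorithm whose failure probability is $O(e^{-c(m-d)}+1/(n_1n_2n_3))$. A constant number of extra measurements is therefore enough, and these can be guessed at polynomial cost. To our knowledge the result is new also for matrices, where $n_3=1$.

## 2 Notations and Preliminaries

Let $n=n_1+n_2$ and $N=n_1n_2n_3$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ and $\|\cdot\|_*$ for the matrix spectral and nuclear norms. The letters $c,C$ denote positive universal constants. An *operation* is a real arithmetic operation, a comparison, an elementary function, a Gaussian sample or a matrix SVD.

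For a real tensor $\mathcal X$, let $X_k$, $1\le k\le\lfloor n_3/2\rfloor+1$, be the frontal slices of $\mathrm{fft}(\mathcal X,[\,],3)/\sqrt{n_3}$. Put $\beta_k=1$ for the slices that are always real and $\beta_k=2$ for the others. Then $\sum_k\beta_k=n_3$ and $|\mathcal X|^2=\sum_k\beta_k|X_k|^2$. The slices of a standard Gaussian tensor are independent standard real or complex Gaussian matrices.

**Definition 1.** *(Degrees of freedom) Let $r_k=\operatorname{rank}M_k$, so that $r=\max_kr_k$ is the tubal rank of $\mathcal M$. The tensors with these slice ranks form a manifold of dimension*

$$d=\sum_k\beta_kr_k(n-r_k)\le r(n_1+n_2-r)n_3 .$$

Throughout, for a small universal $c_0$ and a large universal $C_0$, we assume

$$r\le c_0n,\qquad n\ge C_0\log(2N). \tag{2}$$

The *normalized singular values* $s_{k1}\ge s_{k2}\ge\cdots$ of a tensor $\mathcal Y$ are those of $Y_k/\sqrt n$. The *dilation* of $Y_k$ is $\tilde Y_k=n^{-1/2}\begin{pmatrix}0&Y_k\\Y_k^*&0\end{pmatrix}$. Put

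$$\alpha=(n_1-n_2)/n,\qquad t=(\sqrt{n_1}+\sqrt{n_2})/\sqrt n\in[1,\sqrt2].$$

The Marchenko–Pastur law for the dilation of a Gaussian slice is a symmetric probability measure $\mu$ on $[-t,t]$. Its second moment is $(1-\alpha^2)/2$, and for $s\ge t$,

$$h(s):=\int\frac{\mu(dx)}{s-x}=s-f_0(s),\qquad f_0(s)=\sqrt{s^2-2+\alpha^2/s^2}.$$

The function $f_0$ is the shrinker of [Gavish and Donoho, 2017].

## 3 Shrinkage Fixed Points Form a Path to the Tensor

Fix a nondecreasing $C^6$ spline $\chi$ with $\chi(x)=0$ for $x\le0$, $\chi(x)\le x$ on $[0,1]$, and $\chi(x)=x$ for $x\ge1$. Let $\delta$ be a small universal constant. Define an odd function $f$ by $f=0$ on $[0,t]$ and

$$f(s)=\delta\,\chi\big(f_0(s)/\delta-1/s\big),\qquad s\ge t.$$

**Definition 2.** *(Shrinkage map) The tensor $\eta(\mathcal Y)$ has the singular vectors of $\mathcal Y$ and the normalized singular values $f(s_{ki})$. We put $F(\mathcal Y)=\mathcal Y-\eta(\mathcal Y)$.*

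Let $A$ be an $m\times N$ standard Gaussian matrix acting on tensors, and let $\mathbf y$ be the data. Draw an independent $\xi\sim\mathcal N(0,I_m)$ and consider, for $\lambda>0$,

$$F(\mathcal Y)=A^\top\frac{\mathbf z}{|\mathbf z|},\qquad \mathbf z=\mathbf y/\lambda+\xi-A\eta(\mathcal Y). \tag{3}$$

These are $N$ equations in the $N+1$ unknowns $(\mathcal Y,\lambda)$. They have the form of the optimality conditions of a square-root lasso [Belloni *et al.*, 2011] with a nonconvex spectral penalty.

**Algorithm 1** Path following

**Input:** $A$, $\mathbf y$ and a level $\lambda_1>0$.

1. Draw $\xi$. Set $\lambda=3N^4|\mathbf y|$, $\mathbf z=\mathbf y/\lambda+\xi$ and $\mathcal Y=A^\top\mathbf z/|\mathbf z|$.
2. Follow the solution curve of (3) as in Appendix A, initially decreasing $\lambda$, until $\lambda\le2\lambda_1$.
3. Return $\hat{\mathcal X}=\lambda\eta(\mathcal Y)$.

**Theorem 1.** *Let $\mathcal M$ satisfy (2), let $\mathcal E$ be a fixed tensor orthogonal to $\mathcal M$, and let $d\le m\le2N$. Suppose $\mathbf y=A(\mathcal M+\mathcal E)+\sigma\xi'\ne0$, with $\xi'$ an independent standard Gaussian vector. With probability at least $1-Ce^{-c(m-d)}-C/N$, the following holds for every positive $\lambda_1\ge N(|\mathcal E|^2+\sigma^2)^{1/2}$. Algorithm 1 stops after $(N+\log_+(|\mathbf y|/\lambda_1))^C$ operations, and*

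$$|\hat{\mathcal X}-\mathcal M|\le C\sqrt m\,\lambda_1 .$$

The proof is in Appendix B. It shows that the curve is unlikely to cross a barrier on which the error is about $\sqrt m\lambda$. Counting fixed points of message passing by the Kac–Rice formula appears in [Fan *et al.*, 2021]. Bounding the average cost of a homotopy by integral geometry goes back to [Shub and Smale, 1994; Beltrán and Pardo, 2011]. Here we need a count of barrier crossings that loses no factor depending on the dimension.

## 4 Low-rank Tensor Recovery at the Degrees of Freedom

Since $N$ measurements determine any tensor, we assume $m\le N$. Our main result is the following.

**Theorem 2.** *Let $\Phi:\mathbb R^{n_1\times n_2\times n_3}\to\mathbb R^m$ have i.i.d. $\mathcal N(0,1/m)$ entries. Let $\mathcal M\ne0$ be a fixed tensor satisfying (2), and let $m\ge d+1$. In particular, $m=r(n_1+n_2-r)n_3+1$ is allowed.*

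*(1) **exact recovery:** With probability at least $1-Ce^{-c(m-d)}-C/N$, Algorithm 1 computes from $\Phi(\mathcal M)$ tensors $\hat{\mathcal X}_1,\hat{\mathcal X}_2,\dots$ such that*

$$|\hat{\mathcal X}_i-\mathcal M|\le2^{-i}|\mathcal M|\quad\text{for all }i. \tag{4}$$

*The $i$-th tensor costs $(Ni)^C$ operations.*

*(2) **exact recovery at the limit:** For any $1\le j\le N$, Algorithm 2 in Appendix C achieves (4) with probability at least $1-Ce^{-cj}-C/N$, at cost $(Ni)^{Cj}$.*

*(3) **robust recovery:** Given $\sigma>0$ and $\Phi(\mathcal M)+\mathbf w$ with independent $\mathbf w\sim\mathcal N(0,\sigma^2I/m)$, Algorithm 1 achieves $|\hat{\mathcal X}-\mathcal M|\le N^2\sigma$, with the probability in (1).*

Parts (1) and (3) follow from Theorem 1 with $A=\sqrt m\,\Phi$. We take $\lambda_1=2^{-i}|\mathbf y|/N^3$ and $\lambda_1=N\sigma$, respectively, and use that $\|A\|\le N$ with probability $1-C/N$. Part (2) is proved in Appendix C. With $j$ a large constant, it gives polynomial time recovery from $d+1$ measurements with probability $0.99$. This count is within one of the best possible.

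**Theorem 3.** *If $m<d$, then almost surely infinitely many tensors with the slice ranks of $\mathcal M$ have the measurements $\Phi(\mathcal M)$.*

Indeed, $\Phi$ almost surely maps the $d$-dimensional tangent space at $\mathcal M$ onto $\mathbb R^m$, and the implicit function theorem applies.

## 5 Conclusion

Under (2), exact recovery in polynomial time needs only one Gaussian measurement beyond the degrees of freedom. We have not treated ranks above $c_0n$, and we have not optimized the polynomial running time. Our robustness bound covers Gaussian noise with a polynomial factor. With its larger $m$, the guarantee of [Lu *et al.*, 2018] covers arbitrary bounded noise with a constant factor. It would be interesting to find the best tradeoff between $m-d$ and robustness.

# Appendix

## A Optimization by Path Following

We use a standard predictor–corrector method. Let $\omega=-\log\lambda$, and let $\psi$ be the difference of the two sides of the first equation in (3). At the current point $(\mathcal Y_c,\omega_c)$, use the coordinates

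$$p=(\mathcal Y-e^{\omega-\omega_c}\eta(\mathcal Y_c),\ \omega).$$

Put $\bar\tau=\min(1,|\mathbf z|)$, $K=(N/\bar\tau)^C$ and $\varsigma=\min(1,\sigma_{\min}(\psi'(p_c)))$.

Suppose that $\|A\|,|\xi|,|F|,|\mathbf z|\le N^2$. Then $\|\psi''\|\le K$ within distance $1/K$ of $p_c$. To see this, differentiate (6) below and use $R\tilde X=I+R(\zeta-\tilde Z)$ for $R=(\tilde X+\tilde Z-\zeta)^{-1}$. This identity makes the bound independent of the size of $\eta(\mathcal Y_c)$.

Let $\ell=\varsigma/(10K)$. Let $\mathbf t$ be the unit null vector of $\psi'(p_c)$, oriented so that $\det\binom{\psi'}{\mathbf t^\top}$ keeps its initial sign. If $|\psi(p_c)|\le\varsigma\ell/2$, then for $|a|\le\ell$ the map

$$w\mapsto w-\psi'(p_c)^+\psi(p_c+a\mathbf t+w)$$

is a $\frac15$-contraction of $\{w\perp\mathbf t:|w|\le\ell\}$ into itself. So the curve is a single graph over $a$ in this cylinder. Running $C\log(K/\varsigma)$ iterations at $a=\ell$ gives the next point, accurately enough to repeat the step on the same branch.

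Each step advances at least $\ell/2$ along the curve and changes $\omega$ by less than $\log2$. In Appendix B, these coordinates differ from one fixed system by maps of distortion $N^C$. Hence, in that system, the number of steps is

$$S\le1+\int(N/\bar\tau)^C\max\{1,\sigma_{\min}(\psi')^{-1}\}\,ds. \tag{5}$$

The ratio $K/\varsigma$ starts below $N^C$ and changes by at most a factor $N^C$ per step. The total cost is therefore at most $N^CS^2$.

## B Proof of Theorem 1

Subsection B.1 collects the lemmas, and subsection B.2 gives the proof. We choose $\delta$ first, then a small constant $\epsilon$, then $c_0\ll\epsilon$ and $C_0$. Constants that multiply $\epsilon$ do not depend on it. By (2), all terms $N^Ce^{-cn}$ below are at most $1/N$. We may assume that $m-d$ exceeds a large constant, since the theorem is otherwise vacuous.

### B.1 Some Lemmas

Put $g(s)=s-f(s)$ and $\vartheta(s)=1-f(s)h(s)$, with $\vartheta=1$ on $[0,t]$.

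**Lemma 4.** *The following hold uniformly in $\alpha$.*

*(a) Where $f>0$, we have $-fh'\le h-\delta/s^3$.*

*(b) For $s\ge0$, we have $g^2-2\vartheta\le(9\delta^2-\alpha^2)/\max(s,t)^2$.*

*(c) We have $f=0$ on $[0,t+c]$, $0\le f'\le C$, $|f''|\le C$, $|g|\le C/(1+s)$, and $|g'|,|\vartheta|,|\vartheta'|\le C/(1+s^2)$. Also,*

$$g(s)=\int_{|\zeta|\le4}\frac{\varphi(\zeta)\,d^2\zeta}{s-\zeta}\quad(s\in\mathbb R),\qquad|\varphi(\zeta)|\le C|\operatorname{Im}\zeta|^4. \tag{6}$$

*Proof.* (a) Since $f_0f_0'\le s$, we have $-f_0h'=f_0f_0'-f_0\le h$. Now use $f\le f_0-\delta/s$ and Jensen's inequality $-h'\ge s^{-2}$.

(b) For $s\ge t$, direct expansion gives $g^2-2\vartheta=(f_0-f)^2-\alpha^2/s^2$, and $0\le f_0-f\le3\delta/s$. For $s<t$, the left side is $s^2-2\le-\alpha^2/t^2$.

(c) We have $f_0^2\le s^2-t^2$, so $f$ vanishes on $[0,t+c]$, and its derivatives of orders 1 to 6 are bounded. For $|s|\ge2$, $g=h+\delta/s$ is holomorphic and vanishes at infinity. This gives the decay bounds. For (6), we use the Helffer–Sjöstrand construction. Glue the fourth order Taylor extension of $g$ on $|\zeta|\le3$ to its holomorphic extension on $|\zeta|\ge4$ by a cutoff, and apply the Cauchy–Pompeiu formula. □

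We abbreviate $\sum_k\beta_k\sum_{i\le r_k}$ by $\sum_{\rm top}$. Let $\mathcal Y_{\rm tail}$ be $\mathcal Y$ with the first $r_k$ singular values of each slice set to zero. Let $\mu_k$ be the spectral distribution of the dilation of its $k$-th slice. With $W_1$ the Wasserstein distance, define

$$b(\mathcal Y)=\max_k\max\{s_{k,r_k+1}-t,\ W_1(\mu_k,\mu)\},\qquad\Theta(\mathcal Y)=n\sum_{\rm top}\vartheta(s_{ki}).$$

Call $\mathcal G$ *good* if each $\tilde G_k$ has norm at most $t+\epsilon/4$ and spectral distribution within $W_1$-distance $\epsilon/4$ of $\mu$. A standard Gaussian tensor is good except with probability $Ne^{-cn}$. This follows from $\mathbb E\|\tilde G_k\|\le t+o(1)$, the Marchenko–Pastur theorem along subsequences on which $\alpha$ converges, and Gaussian concentration. By interlacing and $r\le c_0n$,

$$b(a\mathcal M+\mathcal G+\mathcal G')\le\epsilon/2\quad\text{for good }\mathcal G,\ a\in\mathbb R,\ |\mathcal G'|\le2. \tag{7}$$

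**Lemma 5.** *The Jacobian $D=\eta'(\mathcal Y)$ is symmetric and $0\preceq D\preceq CI$. If $b(\mathcal Y)\le\epsilon$, then*

$$\operatorname{rank}D\le d,\qquad\operatorname{tr}D^2\le\operatorname{tr}D,\qquad|d-\operatorname{tr}D-\Theta|\le C\epsilon n\sum_{\rm top}\frac1{1+s_{ki}^2}.$$

*Proof.* Fix a slice and let $D(s,x)=(f(s)-f(x))/(s-x)$. The Jacobian of a spectral map is symmetric, and its eigenvalues are known (see [Candès *et al.*, 2013]). Attached to the index $i$ are:

- $f'(s_i)$, once;
- $f(s_i)/s_i$, with multiplicity $\beta|n_1-n_2|+\beta-1$;
- $D(s_i,\pm s_j)$ for $j>i$, each with multiplicity $\beta$.

When $b\le\epsilon$, those attached to $i>r_k$ vanish. Exactly $d$ eigenvalues remain in total.

For $|x|\le s$, Lemma 4(c) gives

$$|1-D(s,x)|\le\frac C{1+s},\qquad|2-D(s,x)-D(s,-x)|=2\left|\frac{sg(s)-xg(x)}{s^2-x^2}\right|\le\frac C{1+s^2}.$$

So the even parts in $x$ of $1-D$ and $D^2-D$ are $O(1/(1+s^2))$. The same bound holds for these two expressions at the eigenvalue $f'(s)$. For $|x|\le t+\epsilon$ we have $D(s,x)=f(s)/(s-x)$, and both even parts are $Cf(s)/s^3$-Lipschitz in $x$.

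Fix $i\le r_k$ and write $s=s_i$. Apart from $O(r)$ terms, the eigenvalues attached to $i$ are the values $D(s,x)$ with $x$ distributed as $\beta n\mu_k$. Their sum of $1-D$ is thus $\beta n[\vartheta(s)+O(\epsilon/(1+s^2))]$, which proves the last claim.

For $D^2-D$, we may suppose $f(s)>0$. By Lemma 4(a), the terms with $j>r_k$ and the terms $f(s)/s$ contribute

$$\beta n\big[-f^2h'-fh+O(\epsilon f/s^3)\big]\le\beta n(C\epsilon-\delta)f/s^3 .$$

The other $O(r)$ terms are nonpositive if $f'\le1$ on $[0,s]$. Otherwise $f(s)\ge cs$, since $|f''|\le C$ and $f(s)\ge s-C$. They then contribute $O(rf/s^3)$. The total is nonpositive for small $\epsilon$. □

Let $x_{ki}$, $i\le r_k$, be the normalized singular values of $\mathcal M/\lambda$. Define

$$\kappa=n\sum_{\rm top}\frac1{1+x_{ki}^2},\qquad u^2=n\sum_{\rm top}\min(x_{ki},x_{ki}^{-1})^2.$$

Then $u^2\le2\kappa$ and $\int_{\mathbb R}u\,d\omega\le N^2$. If $\kappa\le n/2$, then all $x_{ki}\ge1$, and $u$ is proportional to $\lambda$.

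**Lemma 6.** *Let $\mathcal Y=\mathcal M/\lambda+\mathcal G$, $q_0=\mathcal M/\lambda-\eta(\mathcal Y)$ and $v_0=(I-D)\mathcal M/\lambda$. Let $\mathcal K=\{\mathcal G:\max_k\|\tilde G_k\|\le t+\epsilon\}$.*

*(a) Always $|v_0|\le C(1+\max_k\|\tilde G_k\|^2)u$. On $\mathcal K$, $|(I-D)q_0|\le C\sqrt\kappa$.*

*For standard Gaussian $\mathcal G$:*

*(b) If $\kappa\le n/2$, then $\|\langle q_0,v_0\rangle1_{\mathcal K}\|_{L^4}\le C(u+u^2)$.*

*(c) The variable $T=\langle q_0,F\rangle-\Theta$ satisfies $\mathbb E[1_{\mathcal K}e^{aT}]\le Ce^{-ca\kappa}$ for $0\le a\le c$, with $c$ independent of $\epsilon$.*

*Proof.* (a) Let $\tilde X$ be the dilation of a slice of $\mathcal M/\lambda$, and let $R=(\tilde X/\theta+\tilde G-\zeta)^{-1}$. This is a bounded rational function of real $\theta$, so it is smooth through $\theta=0$. Since $\tilde X=\tilde X\tilde X^+\tilde X$,

$$\partial_\theta R=\theta^{-2}R\tilde XR=\big(I+R(\zeta-\tilde G)\big)\tilde X^+\big(I+(\zeta-\tilde G)R\big). \tag{8}$$

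Let $F_\theta=F(\mathcal M/(\lambda\theta)+\mathcal G)$. Then $v_0=-\partial_\theta F_\theta$ at $\theta=1$. If all $x_{ki}\ge1$, then (6) and (8) give the bound on $v_0$. In general, move the components with $x_{ki}<1$ into $\mathcal G$, and bound their contribution to $v_0$ using $\|I-D\|\le C$.

On $\mathcal K$ we have $1+s_{ki}^2\asymp1+x_{ki}^2$ for $i\le r_k$, and $f$ vanishes near the other singular values. Therefore

$$|(I-D)\eta|^2=n\sum_{\rm top}(g'f)^2\le C\kappa,\qquad|DF|^2=n\sum_{\rm top}(f'g)^2\le C\kappa. \tag{9}$$

The first bound completes (a).

(b) Let $\gamma(\theta,\mathcal G)=\langle F_\theta-\mathcal G,\partial_\theta F_\theta\rangle$, so that $\langle q_0,v_0\rangle=-\gamma(1,\mathcal G)$. On $\mathcal K$, the slices of $F_\theta-\mathcal G$ have spectral norm at most $C\sqrt n$. Differentiating (8) in $\theta$, or in $\tilde G$ along $\tilde H$, gives

$$\|\partial_\theta^2R\|_*\le C|\operatorname{Im}\zeta|^{-3}|\tilde X^+|^2,\qquad\|\partial_{\tilde H}\partial_\theta R\|_*\le C|\operatorname{Im}\zeta|^{-3}|\tilde X^+||\tilde H|.$$

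Hence $|\partial_\theta\gamma|\le Cu^2$ and $|\nabla_{\mathcal G}\gamma|\le Cu$ on the symmetric convex set $\mathcal K$. Since $F$ is odd, so is $\gamma(0,\cdot)$. It has an odd $Cu$-Lipschitz extension from $\mathcal K$, and Gaussian concentration proves (b).

(c) On $\mathcal K$, the gradient of $\langle q_0,F\rangle$ is $(I-D)q_0-DF$, and $|\nabla\Theta|^2\le C\kappa$. By (a) and (9), $T$ is $C\sqrt\kappa$-Lipschitz there. Both $T$ and its Lipschitz extension are bounded by $N^C(1+|\mathcal G|^2)$, so tensors that are not good contribute $O(1)$ to the means below. By Gaussian concentration, it suffices to prove $\mathbb ET\le-c\kappa+C$.

Since $q_0=F-\mathcal G$, Stein's identity gives $\mathbb E\langle q_0,F\rangle=\mathbb E|F|^2-N+\mathbb E\operatorname{tr}D$. With (7) and Lemma 5,

$$\mathbb ET\le\big[\mathbb E|\mathcal Y_{\rm tail}|^2-(N-d)\big]+n\,\mathbb E\sum_{\rm top}(g^2-2\vartheta)(s_{ki})+C\epsilon\kappa+C. \tag{10}$$

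By Lemma 4(b), the second term is at most $(C_1\delta^2-c_1\alpha^2)\kappa+C$, where $c_1,C_1$ do not depend on $\delta$.

The function $|\mathcal Y|^2-|\mathcal Y_{\rm tail}|^2$ is convex, so its distributional Laplacian dominates its pointwise one. Its gradient is twice the truncated SVD. By the list of eigenvalues in Lemma 5, applied to truncation, the pointwise Laplacian is

$$2d+4\sum_{\rm top}\sum_{j>r_k}\frac{s_{kj}^2}{s_{ki}^2-s_{kj}^2}.$$

Integrating the heat equation along $\mathcal M/\lambda+\theta\mathcal G$ yields

$$\mathbb E|\mathcal Y_{\rm tail}|^2-(N-d)\le-4\int_0^1\theta\,\mathbb E\sum_{\rm top}\sum_{j>r_k}\frac{s_{kj}^2(\theta)}{s_{ki}^2(\theta)}\,d\theta .$$

For good $\mathcal G$, we have $s_{ki}(\theta)\le x_{ki}+2$. Interlacing also gives $\sum_{j>r_k}s_{kj}^2(\theta)\ge\theta^2n((1-\alpha^2)/4-C\epsilon)$. So the first term of (10) is at most $-c_1(1-\alpha^2)\kappa+C\epsilon\kappa$. Adding the two bounds gives $\mathbb ET\le(-c_1+C_1\delta^2+C\epsilon)\kappa+C$, as required. □

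The next proof uses a duality for characteristic polynomials of the kind studied in [Desrosiers, 2009]. We verify it directly.

**Lemma 7.** *Let $W=B^\top B$, where $B$ is a $\nu\times p$ standard Gaussian matrix and $\nu\ge p+2$. For symmetric $S$ and $R>0$,*

$$\mathbb E|\det(S+W)|\le\nu!\,R^{2-\nu}\max_{|z|=R}|e^z\det(S+zI)|.$$

*Proof.* Write $\mathbb E_\nu$ to show the number of rows. We claim that for $\nu\ge p$,

$$\mathbb E_\nu\det(S+W)^2=\frac{\nu!(\nu+2)!}{12}\,[z_1^{\nu+2}z_2^{\nu+2}]\ (z_1-z_2)^4\prod_{a=1}^2e^{z_a}\det(S+z_aI), \tag{11}$$

where the brackets extract a coefficient. We may take $S$ diagonal. Consider a monomial in its entries in which $i$ entries are absent, $j$ appear once and the rest appear twice. Put $l=\nu-i$, and write $(l)_a$ for the falling factorial. Expanding in principal minors and applying Gram–Schmidt to the columns of $B$, the coefficient of this monomial on the left is

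$$\frac{\nu!(\nu+2)!}{l!(l+2)!}\sum_a\binom ja(l)_a(l)_{j-a}=\frac{\nu!(\nu+2)!}{l!(l+2)!}(2l)_j .$$

The coefficient on the right is the same, because

$$[z_1^{l+2}z_2^{l+2}]\,(z_1-z_2)^4(z_1+z_2)^{2l}=\frac{12\,(2l)!}{l!(l+2)!}.$$

This proves (11). Let $L$ be the maximum in the lemma. Cauchy's estimate gives $\mathbb E_{\nu-2}\det(S+W)^2\le\frac43(\nu-2)!\,\nu!\,R^{4-2\nu}L^2$.

Weighting the Wishart law by $1/\det W$ lowers $\nu$ by two. By the Cauchy–Schwarz inequality,

$$\big(\mathbb E_\nu|\det(S+W)|\big)^2\le\frac{\mathbb E_\nu\det W}{\mathbb E_{\nu-2}\det W}\ \mathbb E_{\nu-2}\det(S+W)^2 .$$

The ratio is $(\nu)_p/(\nu-2)_p\le\nu(\nu-1)/2$, and the lemma follows. □

**Lemma 8.** *Suppose $0\preceq D\preceq CI$, $\operatorname{rank}D\le d$ and $\operatorname{tr}D^2\le\operatorname{tr}D$. Let $D_1$ be the compression of $D$ to a hyperplane, and let $W$ be Wishart on that hyperplane with $m-1\ge d+3$ rows. Let $D'=\theta D_1+ww^\top$ with $0\le\theta\le1$ and $|w|\le1$. For $\tau>0$ and $\rho\ge1$,*

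$$\mathbb E\big|\det\big(I-(I-W/\tau)D'\big)\big|\le C\,\mathsf B(\rho),$$

*where*

$$\mathsf B(\rho)=\rho\,(m-1)!\,(\rho\tau)^{3-m}e^{\rho\tau}\det(I+(\rho-1)D).$$

*Proof.* Apply Lemma 7 on the range of $D'$, with $S=\tau(D'^{-1}-I)$ and $R=\rho\tau$. For an eigenvalue $x$, put $x_\rho=\rho x/(1-x+\rho x)$. Then

$$|1-x+\rho xe^{\mathrm i\phi}|^2=(1-x+\rho x)^2\big[1+2(x_\rho^2-x_\rho)(1-\cos\phi)\big].$$

So it suffices to show $\sum(x_\rho^2-x_\rho)\le C$ over the eigenvalues of $D'$, and $\det(I+(\rho-1)D')\le\rho\det(I+(\rho-1)D)$. The second bound follows from interlacing and the rank one determinant formula.

For the first, write a positive eigenvalue as $x=1/(1+y)$. Then $\rho(x_\rho-x_\rho^2)=y/(1+y/\rho)^2$ is nondecreasing in $\rho$. Hence $\sum(x_\rho^2-x_\rho)\le0$ for $\theta D$, because this holds at $\rho=1$. The summand has bounded variation on $[0,C]$, uniformly in $\rho$. By interlacing, passing from $\theta D$ to $D'$ changes the sum by $O(1)$. □

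### B.2 Proof of Theorem 1

**Step 1: the curve.** Append $\xi$ and $\xi'$ to $A$ as two more columns, and append two coordinates $\mathbf e_1,\mathbf e_2$ to the tensor space. The map $\eta$ ignores these coordinates and vanishes on them. Absorb $\sigma\mathbf e_2$ into $\mathcal E$, so that $\mathbf y=A(\mathcal M+\mathcal E)$. Put

$$q=(\mathcal M+\mathcal E)/\lambda+\mathbf e_1-\eta(\mathcal Y),\qquad\psi=F(\mathcal Y)-A^\top\frac{Aq}{|Aq|}.$$

Then $\mathbf z=Aq$ and $|q|\ge1$. The two new equations only determine the two new coordinates of $\mathcal Y$. Adding them cannot decrease the right side of (5).

We use the coordinates $(\mathcal Z,\omega)$, where $\mathcal Z=F-q=\mathcal Y-(\mathcal M+\mathcal E)/\lambda-\mathbf e_1$. They differ from those of Appendix A by a map of distortion $O(1+|q|)$. We have

$$dF=(I-D)\,d\mathcal Z+v\,d\omega,\qquad dq=dF-d\mathcal Z,\qquad v=(I-D)(\mathcal M+\mathcal E)/\lambda. \tag{12}$$

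Let $\Omega$ be the region

$$\lambda\ge N|\mathcal E|,\qquad|q|\le\sqrt m+1,\qquad b(\mathcal Y)\le\epsilon,\qquad|F|\le N.$$

Put $\bar u=u+|\mathcal E|/\lambda$. By Lemma 6(a), $|v|\le N^C\bar u$ on $\Omega$. Also $\int\bar u\,d\omega\le N^C$ over this range of $\lambda$.

Let $\mathcal C=\{\psi=0\}$. Adding $\mathbf zw^\top/|\mathbf z|$ to $A$, for small $w$, changes $\psi$ by $-w$. So $\psi$ is a submersion in $A$, and by Sard's theorem $\mathcal C$ is almost surely a regular curve. On $\Omega$, the vector $q$ lies in a fixed semialgebraic set of dimension at most $d+1<m$. Hence, almost surely, $Aq\ne0$ throughout $\Omega$.

**Step 2: the Kac–Rice formula.** Let $J=\det(\psi'\psi'^\top)^{1/2}$, and let $\Pi$ be the density of $\psi(\mathcal Z,\omega)$ at zero. The coarea formula on the manifold of pairs (point, $A$) with $\psi=0$ gives, for measurable $\Xi\ge0$,

$$\mathbb E\int_{\mathcal C}\Xi\,ds=\iint\mathbb E[\Xi J\mid\psi=0]\ \Pi\ d\mathcal Z\,d\omega. \tag{13}$$

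Fix a point, and put $\hat q=q/|q|$ and $\tau=\langle F,q\rangle$. The vector $A^\top\mathbf z/|\mathbf z|$ has a $\chi_m$ component along $\hat q$ and an independent standard Gaussian component in $q^\perp$. With $\phi$ the standard Gaussian density,

$$\Pi=\frac{\sqrt{2\pi}}{2^{m/2-1}\Gamma(m/2)}\Big(\frac{\tau_+}{|q|}\Big)^{m-1}\phi(F).$$

Given $\psi=0$, we have $|\mathbf z|=\tau$ and $d\psi=dF-W\,dq/\tau$. Here $W=A^\top P_{\mathbf z^\perp}A$ is Wishart on $q^\perp$ with $m-1$ rows. By Lemma 5, Lemma 8 applies on $\Omega$.

Note that $\phi(F)e^{\rho\tau}=\phi(F-\rho q)e^{\rho^2|q|^2/2}$. By Stirling's formula,

$$\Pi\,\mathsf B(\rho)\le C\sqrt m\,\rho^3\tau^2\,\phi(F-\rho q)\det(I+(\rho-1)D)\quad\text{if }\sqrt m\le\rho|q|\le\sqrt m+1. \tag{14}$$

At fixed $\omega$, the determinant in (14) is the Jacobian of $\mathcal Z\mapsto F-\rho q$. This map is injective because $D\succeq0$. Thus (13) is controlled by a standard Gaussian integral.

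**Step 3: estimates with polynomial loss.** In this step, expectations are restricted to $\|A\|\le N$. Let $D_1$ be the compression of $D$ to $q^\perp$, and put $V=I-W/\tau$ and $L=I-VD_1$. The matrix $\psi'$ is $L$ bordered by one row and two columns. Its $\omega$-column is linear in $v$, and so is that of $dF$.

Let $\mathfrak m$ be the largest absolute minor of $L$ with at most three rows and columns deleted. The quantity $J/\sigma_{\min}(\psi')$ is the product of all singular values of $\psi'$ but the last. Also, $J|dF_i/ds|$ is the absolute determinant of $\psi'$ bordered by the row $dF_i$. Laplace expansion therefore gives

$$J+\frac J{\sigma_{\min}(\psi')}\le(N/\bar\tau)^C\mathfrak m,\qquad J\Big|\frac{dF}{ds}\Big|\le(N/\bar\tau)^C\,\bar u\,\mathfrak m .$$

To bound $\mathfrak m$, let $h_j$ be the eigenvalues of the symmetric matrix $H=I-D_1^{1/2}VD_1^{1/2}$, and let $Q(\theta)=\det(I-\theta VD_1)$. We have $\det L=\det H$ and $L^{-1}=I+VD_1^{1/2}H^{-1}D_1^{1/2}$. By Jacobi's formula for complementary minors,

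$$\mathfrak m\le(N/\bar\tau)^C\prod_j\max\{|h_j|,\tfrac12N^{-2}\}\le(N/\bar\tau)^C\,|Q(1+\mathrm iN^{-2})|.$$

The polynomial $Q$ has degree at most $N$, and Lemma 8 bounds $\mathbb E|Q|$ on $[0,1]$. Markov's polynomial inequality holds for $L^1$-valued polynomials by duality. It gives $\mathbb E|Q^{(j)}(1)|\le C(2N^2)^j\mathsf B(\rho)$. Summing the Taylor series,

$$\mathbb E\,\mathfrak m\le(N/\bar\tau)^C\inf_{\rho\ge1}\mathsf B(\rho).$$

Cover $\Omega$ by at most $N$ shells as in (14), with $1\le\rho\le\sqrt m$. For $\theta\ge1$, we have $\mathsf B(\theta\rho)\le\theta^{d+4-m}e^{(\theta-1)\rho\tau}\mathsf B(\rho)$. Since $m-d$ is large, the choice $\theta=\max(1,1/(\rho\tau))$ absorbs the negative powers of $\bar\tau$.

For $\Omega'\subset\Omega$, let $P(\omega)$ be the largest, over the shells, of the Gaussian measure of $\{F-\rho q:(\mathcal Z,\omega)\in\Omega'\}$. Then (13) and (14) give

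$$\mathbb E\int_{\mathcal C\cap\Omega'}(N/\bar\tau)^C\max\{1,\sigma_{\min}(\psi')^{-1}\}\,ds\le N^{C'}\!\int P\,d\omega, \tag{15}$$

$$\mathbb E\int_{\mathcal C\cap\Omega'}|dF|\le N^{C'}\!\int\bar uP\,d\omega. \tag{16}$$

If $\mathcal G=F-\rho q$, then

$$\mathcal Y+(\rho-1)\eta(\mathcal Y)=\rho(\mathcal M+\mathcal E)/\lambda+\rho\mathbf e_1+\mathcal G.$$

On $\Omega$, the left side has the same tail singular values as $\mathcal Y$, and $|\rho\mathcal E/\lambda|\le1$. If $\mathcal G$ is good, then (7) gives $b(\mathcal Y)\le\epsilon/2$. If moreover $\lambda\ge\lambda_0:=N^3|\mathcal M+\mathcal E|$, then $\eta(\mathcal Y)=0$. By (15), (16) and Markov's inequality, with probability $1-C/N$:

- (i) the variation of $F$ along $\mathcal C\cap\Omega\cap\{b>\epsilon/2\}$ is less than $\epsilon/2$;
- (ii) the length of $\mathcal C\cap\Omega\cap\{\eta\ne0,\ \lambda_0\le\lambda\le3\lambda_0\}$ is less than 1.

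**Step 4: the barrier.** Let $\Sigma=\Omega\cap\{|q|\ge\sqrt m\}$. We prove

$$\mathbb E\int_{\mathcal C\cap\Sigma}\big|d|q|\big|\le Ce^{-c(m-d)}+C/N. \tag{17}$$

The product $J\,\big|d|q|/ds\big|$ is the absolute determinant of $\psi'$ bordered by the row $\hat q^\top dq$. Since $Wq=0$, the row $\hat q^\top d\psi$ equals $\hat q^\top dF$. By (12), these two rows differ by $\hat q^\top d\mathcal Z$. Expanding along this difference leaves

$$\det\begin{pmatrix}L&V\bar v\\ \bar a^\top&\langle\hat q,v\rangle\end{pmatrix}=\langle\hat q,v\rangle\det L-\bar a^\top\operatorname{adj}(L)V\bar v,$$

where $\bar a$ and $\bar v$ are the projections of $(I-D)\hat q$ and $v$ onto $q^\perp$. The matrix $\operatorname{adj}(L)V$ is symmetric, and

$$w^\top\operatorname{adj}(L)Vw=\det L-\det\big(I-V(D_1+ww^\top)\big).$$

By polarization and Lemma 8, the expected absolute determinant is at most

$$C\,U\,\mathsf B(\rho)/\sqrt m,\qquad U=|\langle q,v\rangle|+|(I-D)q|\,|v|,$$

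for every $\rho\ge1$. The factor $1/\sqrt m$ cancels the $\sqrt m$ in (14).

Apply $1-x+\rho x\le\rho\exp(-(1-1/\rho)(1-x))$ to the $d$ largest eigenvalues of $D$. With $\rho=1+a$,

$$\frac{\mathsf B(1+a)}{\mathsf B(1)}\le(1+a)^{d+4-m}\exp\Big(a\tau-\frac{a\,(d-\operatorname{tr}D)}{1+a}\Big).$$

By (13) and (14) at $\rho=1$, the left side of (17) is at most

$$C\int\mathbb E_{\mathcal Z}\Big[1_\Sigma\,\tau_+^2\,U\,\frac{\mathsf B(1+a)}{\mathsf B(1)}\Big]d\omega, \tag{18}$$

where $\mathcal Z$ is standard Gaussian and $a\ge0$ may depend on the point.

Write $\mathcal Y=\mathcal M/\lambda+\mathcal G$. Then $\mathcal G$ is a shift of $\mathcal Z$ by a vector of norm at most 2. Its density relative to the standard Gaussian law has bounded moments of every fixed order. When the tensor part of $\mathcal G$ is not good, take $a=0$. Since $\tau^2U\le N^C\bar u$, the contribution to (18) is at most $N^Ce^{-cn}$.

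When it is good, take $a$ to be a small constant. Let $G_0$ be the $\mathbf e_1$-coordinate of $\mathcal G$. Then $\tau\le T+\Theta+G_0+1$ and $|\Theta|\le C\kappa$. By Lemma 5,

$$\tau-\frac{d-\operatorname{tr}D}{1+a}\le T+G_0+1+C(a+\epsilon)\kappa .$$

Moreover, $\tau_+^2\le Ca^{-2}(1+\kappa)^2(1+e^{a(T+G_0)})$. By Lemma 6(a),

$$U\le|\langle q_0,v_0\rangle|+C\bar u(1+\sqrt\kappa).$$

Apply Hölder's inequality and Lemma 6(b),(c), using $U\le N^C\bar u$ when $\kappa>n/2$. Choose $a$ and $\epsilon$ so that the gain $e^{-ca\kappa}$ dominates $e^{Ca(a+\epsilon)\kappa}$. The contribution to (18) is then at most

$$C(1+a)^{d-m}\int\bar u\,\big(e^{-c\kappa}1_{\kappa\le n/2}+N^Ce^{-cn}\big)\,d\omega .$$

Where $\kappa\le n/2$, $u$ is proportional to $e^{-\omega}$ and $\kappa\ge u^2/2$. Also $\int|\mathcal E|\lambda^{-1}d\omega\le1$. So the integral is bounded by a universal constant, which proves (17). Except with the probability on its right side:

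- (iii) the variation of $|q|$ along $\mathcal C\cap\Sigma$ is less than 1.

**Step 5: conclusion.** With probability $1-C/N$, we have $\|A\|\le N$, $|\xi|\ge1/N$ and $|\mathbf y|\ge|\mathcal M+\mathcal E|/N$, and the tensor part of $A^\top\xi/|\xi|$ is good. For $\lambda\ge\lambda_0$, the point

$$\mathcal Y=A^\top(\mathbf y+\lambda\xi)/|\mathbf y+\lambda\xi|$$

is then within distance 2 of $A^\top\xi/|\xi|$. So it has $\eta=0$, $b\le\epsilon/2$ and $|q|\le2$, and it is the only solution at this $\lambda$ with $\eta=0$. Algorithm 1 starts on this unbounded branch, at some $\lambda\ge3\lambda_0$. The component of $\mathcal C$ containing the branch is therefore a simple arc.

Follow this arc while $\lambda\ge\lambda_1$. It satisfies $|F|\le\|A\|\le N$. Up to its first exit from $\Omega$, we have the following.

- By (iii), it cannot reach $|q|=\sqrt m+1$.
- By (i), it cannot reach $b=\epsilon$. Indeed, $dF$ and $d\mathcal Y$ agree on the singular subspaces with values below $t+c$, so $|db|\le|dF|$.
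- By (ii), it cannot return to $\lambda=3\lambda_0$.

The arc cannot stay forever in a compact subset of $\mathcal C$. So it reaches $\lambda=\lambda_1$ inside $\Omega$, and the bound on $|q|$ gives the error estimate.

Finally, apply (15) to $\Omega\cap\{2^{-l}\lambda_0\le\lambda\le3N^2\lambda_0\}$ for each $l\ge1$, and use Markov's inequality with failure probability $1/(Nl^2)$. By (5), this bounds the cost for all $\lambda_1$ at once. □

## C Proof of Theorem 2(2)

Let $A=\sqrt m\,\Phi$ and $\mathbf y=A\mathcal M$. Set aside the last row $\mathbf a$ of $A$ and its measurement. From now on, $A$ and $\mathbf y$ refer to the other $m-1\ge d$ rows. Every run of Algorithm 1 is stopped at the operation bound of Theorem 1. Random choices are reused when $i$ changes.

**Algorithm 2** Recovery with guessed measurements

Draw $j$ further standard Gaussian rows $\mathbf a_1,\dots,\mathbf a_j$, and put $i'=C(i+j\log N)$. For each power of two $s'$ in $[2^{-i'}|\mathbf y|,\,N|\mathbf y|]$, do the following.

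1. Run Algorithm 1 with $\lambda_1=8Ns'$. Put its output $\mathcal X_1$ on a list.
2. Let $\sigma=s'/N^7$, and add $\mathcal N(0,\sigma^2I)$ noise to a copy of $\mathbf y$. Make $N(2N^{10})^j$ independent guesses of the $j$ missing measurements, drawing the $l$-th from $\mathcal N(\langle\mathbf a_l,\mathcal X_1\rangle,N^6s'^2)$. For each guess, run Algorithm 1 on all $m-1+j$ rows with $\lambda_1=N\sigma$.
3. Apply $i'$ Gauss–Newton steps to each result, and put the outcome on the list. One step discards the slice singular values below $s'$ and minimizes $|\mathbf y-A\mathcal X|$ over the tangent space at the truncated tensor.

Return the listed tensor that minimizes $|\langle\mathbf a,\mathcal X\rangle-\langle\mathbf a,\mathcal M\rangle|$.

*Proof.* Let $s$ be the smallest nonzero singular value among the slices of $\mathcal M$. Write $\mathcal M=\mathcal M'+\mathcal E$, where $\mathcal E$ is the corresponding component. Then $|\mathcal E|\le2s$, and $\mathcal M'$ has at most $d-n/2$ degrees of freedom. Apply Theorem 1 to $\mathcal M'$. With probability $1-C/N$, step 1 gives

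$$|\mathcal X_1-\mathcal M|\le N^2s'\quad\text{for every }s'>s/4.$$

We may also assume $|\mathcal M|/N\le|\mathbf y|\le N|\mathcal M|$.

Consider the power of two $s'\in(s/4,s/2]$. If it lies below the range of the algorithm, then the list already contains a tensor with error at most $2N^32^{-i'}|\mathcal M|$. Suppose now that it lies in the range.

With probability $1-C/N$, we have $|\langle\mathbf a_l,\mathcal X_1-\mathcal M\rangle|\le N^3s'$ for all $l$. The joint density of true noisy measurements $\mathcal N(\langle\mathbf a_l,\mathcal M\rangle,\sigma^2)$ is then at most $(2N^{10})^j$ times that of a guess. By rejection sampling, the true noisy measurements can be coupled to equal one of the guesses, except with probability $e^{-N}$. Theorem 1 applies to the run on the true noisy measurements. So, with probability $1-Ce^{-cj}-C/N$, some result of step 2 has error at most $N^2\sigma\le s/N^5$.

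Let $\mathsf T$ be the tangent space at $\mathcal M$. Since $m-1\ge d$, the bound for the smallest singular value of a square Gaussian matrix [Edelman, 1988] gives $\sigma_{\min}(A|_{\mathsf T})\ge N^{-2}$ with probability $1-C/N$.

Consider a Gauss–Newton step from error $e\le s/N^5$. The truncated tensor has the slice ranks of $\mathcal M$ and error at most $2e$. By Wedin's perturbation bound, its tangent space $\mathsf T'$ satisfies

$$\|P_{\mathsf T'}-P_{\mathsf T}\|\le Ce/s,\qquad\operatorname{dist}(\mathcal M,\mathsf T')\le Ce^2/s.$$

Since $\|A\|\le N$, the new error is at most $CN^3e^2/s\le e/2$. So in this case too, the list contains a tensor with error at most $2N^32^{-i'}|\mathcal M|$. None of these events depends on $i$.

The list has length $\Lambda\le i'N^{Cj}$ and is independent of $\mathbf a$. Except with probability $1/(Ni^2)$, every listed $\mathcal X$ satisfies

$$|\langle\mathbf a,\mathcal X-\mathcal M\rangle|\ge|\mathcal X-\mathcal M|/(Ni^2\Lambda).$$

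On the event $|\mathbf a|\le N$, the selection thus loses a factor of at most $N^2i^2\Lambda$, which the choice of $i'$ absorbs. A union bound over $i$ proves (4). The cost is $(Ni)^{Cj}$. □

## References

[Amelunxen *et al.*, 2014] D. Amelunxen, M. Lotz, M. McCoy and J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*.

[Belloni *et al.*, 2011] A. Belloni, V. Chernozhukov and L. Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika*.

[Beltrán and Pardo, 2011] C. Beltrán and L. M. Pardo. Fast linear homotopy to find approximate zeros of polynomial systems. *Found. Comput. Math.*

[Candès *et al.*, 2013] E. Candès, C. Sing-Long and J. Trzasko. Unbiased risk estimates for singular value thresholding and spectral estimators. *IEEE Trans. Signal Process.*

[Chandrasekaran *et al.*, 2012] V. Chandrasekaran, B. Recht, P. Parrilo and A. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.*

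[Desrosiers, 2009] P. Desrosiers. Duality in random matrix ensembles for all β. *Nuclear Physics B*.

[Donoho *et al.*, 2009] D. Donoho, A. Maleki and A. Montanari. Message-passing algorithms for compressed sensing. *PNAS*.

[Edelman, 1988] A. Edelman. Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.*

[Eldar *et al.*, 2012] Y. Eldar, D. Needell and Y. Plan. Uniqueness conditions for low-rank matrix recovery. *Appl. Comput. Harmon. Anal.*

[Fan *et al.*, 2021] Z. Fan, S. Mei and A. Montanari. TAP free energy, spin glasses and variational inference. *Ann. Probab.*

[Gavish and Donoho, 2017] M. Gavish and D. Donoho. Optimal shrinkage of singular values. *IEEE Trans. Inf. Theory*.

[Kilmer and Martin, 2011] M. Kilmer and C. Martin. Factorization strategies for third-order tensors. *Linear Algebra Appl.*

[Lu *et al.*, 2018] C. Lu, J. Feng, Z. Lin and S. Yan. Exact low tubal rank tensor recovery from Gaussian measurements. arXiv:1806.02511.

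[Riegler *et al.*, 2015] E. Riegler, D. Stotz and H. Bölcskei. Information-theoretic limits of matrix completion. *ISIT*.

[Romanov and Gavish, 2018] E. Romanov and M. Gavish. Near-optimal matrix recovery from random linear measurements. *PNAS*; arXiv:1705.09958.

[Shub and Smale, 1994] M. Shub and S. Smale. Complexity of Bezout's theorem V: polynomial time. *Theoret. Comput. Sci.*

[Wu *et al.*, 2026] X. Wu, J.-F. Cai, Z. Xu and Z. Yang. Rank-optimal sample complexity of Riemannian Gauss-Newton for low-rank matrix recovery. arXiv:2611.01542.

[Zhang *et al.*, 2019] F. Zhang, W. Wang, J. Hou, J. Wang and J. Huang. Tensor restricted isometry property analysis for a large class of random measurement ensembles. arXiv:1906.01198.
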